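\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\Mcal{\mathcal M}
\def\Ncal{\mathcal N}
\def\Hcal{\mathcal H}
\def\Fcal{\mathcal F}
\def\Kcal{\mathcal K}
\def\SM{\mathbb{S}\mathcal M}
\def\bI{\mathbf I}

\begin{document}
\title{On a Short Proof of the Linear Separation Theorem for Self-Supervised Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data augmentation allows a spectral method to separate manifolds that are too close to be separated from the observed sample alone. Wang explained this by showing that the eigenvectors of an augmentation-averaged graph Laplacian converge whenever the bandwidth is much larger than $(\log n/n)^{1/d_s}$, where $d_s$ is the dimension of the invariant structure. The known proof combines an expansion of the averaged weights, sharp energy inequalities imported from earlier work, and an induction over eigenspaces. This paper replaces all three by one estimate, an approximate Green's identity on the graph, and proves that estimate in full. The argument covers every eigenvector and the whole range of bandwidths, and it asks only that the sampling density be bounded above and below. It also gives convergence of resolvents in operator norm and, for Lipschitz densities, removes a square root from the error bound of the variational method.
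\end{abstract}

\section{Introduction}

\subsection{Data Augmentation and Linear Separation}

A linear classifier often performs well on a representation learned from unlabeled data and their augmented copies \citep{chen2020,haochen2021}. \cite{wang2023} gave a geometric account of this phenomenon. In that account the classes are $d$-dimensional manifolds at mutual distance at least $\delta(\Mcal)$, and augmentation resamples $d_v$ of the coordinates while keeping the other $d_s=d-d_v$. The classical graph Laplacian separates the classes when $\delta(\Mcal)\gg(\log n/n)^{1/d}$. If its weights are averaged over augmentations, as proposed in \cite{wang2022}, the requirement weakens to
$$
\delta(\Mcal)\gg\left(\frac{\log n}{n}\right)^{1/d_s}.
$$
This improvement is the main result of \cite{wang2023}, stated there as Theorem~4 (we use the numbering of the 2023 arXiv version). It says that each eigenvector of the averaged graph Laplacian approaches an eigenfunction of a weighted Laplacian on the invariant factor. How much machinery does this statement need?

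\subsection{Spectral Convergence and the Variational Method}

The difficulty is that the bandwidth $r$ may be barely above the connectivity threshold, where the graph Laplacian of a smooth function need not converge pointwise. The standard remedy is the variational method \citep{burago2014,garcia2020,calder2022,garcia2023}, and the original proof follows it in three stages. First, the averaged weights are bounded from both sides by a radial kernel on the invariant factor. Second, four inequalities are quoted, which say that a discretization map and a specially designed interpolation map nearly preserve norms and increase energies by a factor of at most $1+o(1)$. Third, eigenvalues are compared in both directions, and eigenvectors are recovered by an induction over eigenspaces.

Other routes to spectral convergence are available for graphs without augmentation. One uses optimal transport and $\Gamma$-convergence of nonlocal energies \citep{garcia2018,bungert2025}. Sharper rates come from quantitative homogenization \citep{armstrong2023} or from multiscale Poincar\'e inequalities \citep{garcia2025,divol2026}, and \cite{chenli2026} treat intersecting manifolds. For weights averaged over a group, pointwise limits are obtained in \cite{rosen2023} and \cite{vigder2026}. Our aim is a short complete argument rather than the best rate, and we use none of these convergence results.

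\subsection{Green's Identity Shortens the Proof}

Our proof rests on two observations. The first is that the averaged weights never have to be computed. Once each sample point is replaced by its whole fiber, the graph energy is exactly a double integral over $\Mcal$ with a zero-one kernel. Augmentation fills the fibers, so the sample has to fill only the invariant factor. This is why the threshold involves $d_s$.

The second is that it suffices to prove one bilinear estimate,
\begin{equation}\label{eq:idea}
b(U,F)\approx\langle u,\Delta f\rangle .
\end{equation}
Here $b$ is the Dirichlet form of the graph, $U$ is any vector of bounded energy, $u$ is its step function, and $F$ discretizes a function $f$ in the domain of the limiting operator $\Delta$. In polar coordinates, the left side is an average of inner products of difference quotients along the geodesic flow. The flow is unitary, so the difference quotient can be moved off the rough function $u$. The limiting constant is then determined by $f$ alone, and $u$ needs only bounds with arbitrary constants. This removes the sharp energy inequalities. Moreover, \eqref{eq:idea} says that the two resolvents are close in operator norm, which handles all eigenvectors at once.

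Several ingredients are borrowed. The coupling of the sample to a histogram density comes from \cite{calder2022}. Kernel smoothing, and the use of Liouville's theorem to bound a nonlocal energy by a Dirichlet energy, appear in \cite{burago2014} and \cite{garcia2020}. Deducing resolvent convergence from a comparison of bilinear forms is a known principle, related to Strang's lemma for finite elements and developed by \cite{post2012}. Consistency of graph Laplacians in a dual energy norm is central to \cite{garcia2025} and \cite{divol2026}. Working on the full orbits of the sample is the viewpoint of \cite{rosen2023}. Our contribution is the direct proof of \eqref{eq:idea}, uniform over the domain of $\Delta$, and the resulting proof of the theorem.

\section{Model and Laplacian Operators}

\subsection{The Multi-Manifold Model}

We work in the model of \cite{wang2023}. The data lie on $\Mcal=\Mcal_1\cup\dots\cup\Mcal_K\subset\RR^D$, where
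$$
\Mcal_k=T_k(\Ncal_{s,k}\times\Ncal_{v,k}).
$$
The factors are smooth compact Riemannian manifolds without boundary, of dimensions $d_s\ge1$ and $d_v\ge0$, and $T_k$ is an isometric embedding. We put $d=d_s+d_v$ and write $x=(\phi,\psi)$ for $T_k(\phi,\psi)$. Euclidean distance is $|x-y|$, and $\delta(\Mcal)$ is its minimum over pairs of points on different manifolds. Geodesic distance is $d_\Mcal(x,y)$, taken to be infinite between components.

The observations $X_i=(\phi_i,\psi_i)$, $1\le i\le n$, are independent with density
$$
\pi(\phi,\psi)=\frac{w_k\,\pi_k^s(\phi)}{{\rm Vol}\,\Ncal_{v,k}}\qquad\text{on }\Mcal_k,
$$
where the weights $w_k>0$ sum to one and $\pi^s_k$ is a probability density on $\Ncal_{s,k}$. An augmented copy $X_i'$ keeps $\phi_i$ and redraws $\psi_i$ uniformly. Let $\Ncal_s$ be the disjoint union of the $\Ncal_{s,k}$. We regard a function on $\Ncal_s$ as a function on $\Mcal$ that does not depend on $\psi$. Such functions form a closed subspace $\Hcal$ of $L^2(\pi)$, whose inner product and norm we denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. On $\RR^n$ we use $\langle U,U'\rangle_n=n^{-1}\sum_iU_iU'_i$ and its norm $\|\cdot\|_n$.

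\subsection{Discrete and Continuum Laplacians}

For a bandwidth $r$, the averaged weights and their graph Laplacian are
$$
\bar W_{i,j}=\PP\big(|X_i'-X_j'|\le r\mid X_i,X_j\big),\qquad(\bar LU)_i=\sum_j\bar W_{i,j}(U_i-U_j),
$$
with independent augmentations. We rescale $\bar L$, without changing its eigenvectors, to
$$
A=\frac{2(d+2)}{V_d\,nr^{d+2}}\,\bar L,
$$
where $V_d$ is the volume of the unit ball in $\RR^d$. The eigenvalues of $A$ are $\hat\lambda_1\le\dots\le\hat\lambda_n$. The limiting operator, called $\Delta_{\Ncal_s}$ in \cite{wang2023}, is
$$
\Delta f=-\frac{w_k}{{\rm Vol}\,\Ncal_{v,k}}\cdot\frac1{\pi_k^s}\,{\rm div}\big((\pi_k^s)^2\nabla f\big)\qquad\text{on }\Ncal_{s,k},
$$
understood in the weak sense. It is nonnegative and self-adjoint on $\Hcal$. By Rellich's theorem it has an orthonormal eigenbasis, with eigenvalues $\lambda_1\le\lambda_2\le\cdots\to\infty$.

\section{Augmentation Invariant Manifold Learning}

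We keep the hypotheses of the original theorem.

\begin{assumption}\label{ap:main}
The densities and the bandwidth satisfy the following.
\begin{enumerate}
\item For some $C_\pi>1$, each $\pi_k^s$ takes values in $[1/C_\pi,C_\pi]$.
\item $2r<\min\{1,i_0,\Gamma^{-1/2},R/2\}$, where each $\Mcal_k$ has injectivity radius at least $i_0$, reach at least $R$, and sectional curvatures in $[-\Gamma,\Gamma]$.
\end{enumerate}
\end{assumption}

The factors, weights and densities, which determine $\Delta$, are fixed, and so is $R$. The embeddings $T_k$ may vary with $n$, so that $\delta(\Mcal)$ may tend to zero.

\begin{theorem}[\citealp{wang2023}, Theorem 4]\label{thm:main}
Let Assumption~\ref{ap:main} hold, and suppose that
$$
r\to0,\qquad r\gg\left(\frac{\log n}{n}\right)^{1/d_s}\qquad\text{and}\qquad\delta(\Mcal)>r.
$$
Fix $\alpha>0$. For all large $n$, the following holds with probability at least $1-2n^{-\alpha}$. Whenever $U$ is a normalized eigenvector of $\bar L$ for its $l$th eigenvalue, there is a normalized eigenfunction $\theta$ of $\Delta$ for $\lambda_l$ with
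$$
\|U-\vec\theta\,\|_n\le e_{n,l},\qquad\vec\theta=(\theta(\phi_1),\dots,\theta(\phi_n)).
$$
The numbers $e_{n,l}$ are deterministic and tend to zero for each fixed $l$.
\end{theorem}

The probability in the original statement is $1-4Kn^{-\alpha}$. No smoothness of the density is used here, whereas the inequalities quoted in the original proof were established for regular densities. Our argument yields the following refinement along the way.

\begin{theorem}\label{thm:resolvent}
Under the same conditions and on the same event, there is a linear isometry $J:(\RR^n,\|\cdot\|_n)\to\Hcal$ such that
\begin{equation}\label{eq:resolvent}
\big\|J(I+A)^{-1}J^*-(I+\Delta)^{-1}\big\|_{\rm op}\le C\eta,
\end{equation}
where $\eta=\eta_n\to0$ is deterministic. If the $\pi_k^s$ are Lipschitz, then for each fixed $l$ and all large $n$,
$$
\eta+|\hat\lambda_l-\lambda_l|+e_{n,l}\le C_l\left(r+\Big(\frac{\log n}{nr^{d_s}}\Big)^{1/(d_s+2)}\right).
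$$
\end{theorem}

Linear separation follows at once. If each $\Ncal_{s,k}$ is connected, then $\lambda_{K+1}>0$, and \eqref{eq:resolvent} gives $\hat\lambda_{K+1}>0$ for large $n$. Since $\delta(\Mcal)>r$, the indicator vectors of the $K$ manifolds lie in the kernel of $\bar L$, and so they span it. Hence any label that is constant on each manifold is, on the sample, exactly a linear combination of the first $K$ eigenvectors.

Could another method work at a smaller distance? Theorem~5 of \cite{wang2023} rules this out by an independent argument, which we recall with a shortened variance computation. The null distribution there is uniform on $[0,1]^{d_s}\times[0,1]^{d_v}$, so the example has a boundary. Cut the first factor into $N=M^{d_s}$ equal cubes, with $M=\lceil(2n/\log n)^{1/d_s}\rceil$. Each alternative deletes one cube except for its concentric subcube of side $1/(3M)$. This removes volume $p\le1/N$ and opens a gap of order $(\log n/n)^{1/d_s}$. Let $Z$ count those of the $N$ removable regions that contain no $\phi_i$. The likelihood ratio of the uniform mixture of alternatives to the null is $Z/\EE Z$, with moments taken under the null. Since $(1-2p)^n\le(1-p)^{2n}$, we have ${\rm Var}\,Z\le\EE Z$, while $\EE Z=N(1-p)^n\to\infty$. The ratio therefore tends to one in $L^2$, and the average power of any test based on the fibers exceeds its level by at most $o(1)$.

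\section{Classical Graph Laplacian-based Method}

The two spectral theorems of \cite{wang2023} on the unaugmented graph come from the same proof. If each $\Ncal_{v,k}$ is a point, then $\bar W_{i,j}=\bI(|X_i-X_j|\le r)$ and $d_s=d$, and Theorem~\ref{thm:main} becomes Theorem~1 of that paper. The error bound proved there for $l>K$ has order $(r+\gamma+\delta/r)^{1/2}$, with auxiliary parameters satisfying $\gamma^2\delta^d\asymp\log n/n$. This constraint forces $\gamma+\delta/r\ge c\,(\log n/(nr^d))^{1/(d+2)}$, so Theorem~\ref{thm:resolvent} removes the square root.

Theorem~2 of that paper concerns two parallel copies of one manifold at distance $z\ll r$, with observations $X_i=(Y_i,Z_i)$ and $Z_i\in\{0,z\}$. Run our proof on the single manifold carrying the $Y_i$, with $d_v=0$ and the weights $\bI(|X_i-X_j|\le r)$. The only property of the zero-one kernel that the proof uses is \eqref{eq:kernel} below, and it remains true when $r_-$ is decreased by $z$. This adds $z/r$ to $\eta$. Thus the eigenvectors converge to eigenfunctions of the single manifold and fail to distinguish the two copies.

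\section{Concluding Remarks}

The gain from data augmentation has a simple source: the sample needs to populate small cells of the invariant factor only. One Chernoff bound secures this, and the rest of the theorem is a deterministic consequence of Green's identity. We do not claim that the rate in Theorem~\ref{thm:resolvent} is optimal. For smoother densities, the finer methods cited in the introduction give better rates in the settings they cover.

\begin{thebibliography}{99}\small

\bibitem[Armstrong and Venkatraman(2023)]{armstrong2023}
S.~Armstrong and R.~Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149, 2023.

\bibitem[Bungert and Slep\v{c}ev(2025)]{bungert2025}
L.~Bungert and D.~Slep\v{c}ev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.

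\bibitem[Burago et~al.(2014)]{burago2014}
D.~Burago, S.~Ivanov, and Y.~Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory}, 4:675--714, 2014.

\bibitem[Calder and Garc\'ia~Trillos(2022)]{calder2022}
J.~Calder and N.~Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.}, 60:123--175, 2022.

\bibitem[Chen and Li(2026)]{chenli2026}
H.~Chen and C.~Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892, 2026.

\bibitem[Chen et~al.(2020)]{chen2020}
T.~Chen, S.~Kornblith, M.~Norouzi, and G.~Hinton. A simple framework for contrastive learning of visual representations. In \emph{ICML}, 2020.

\bibitem[Divol(2026)]{divol2026}
V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

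\bibitem[Garc\'ia~Trillos and Slep\v{c}ev(2018)]{garcia2018}
N.~Garc\'ia Trillos and D.~Slep\v{c}ev. A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.}, 45:239--281, 2018.

\bibitem[Garc\'ia~Trillos et~al.(2020)]{garcia2020}
N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein, and D.~Slep\v{c}ev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.}, 20:827--887, 2020.

\bibitem[Garc\'ia~Trillos et~al.(2023)]{garcia2023}
N.~Garc\'ia Trillos, P.~He, and C.~Li. Large sample spectral analysis of graph-based multi-manifold clustering. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[Garc\'ia~Trillos et~al.(2025)]{garcia2025}
N.~Garc\'ia Trillos, C.~Li, and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171, 2025.

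\bibitem[Gilbarg and Trudinger(2001)]{gilbarg2001}
D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[HaoChen et~al.(2021)]{haochen2021}
J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}, 2021.

\bibitem[Post(2012)]{post2012}
O.~Post. \emph{Spectral Analysis on Graph-like Spaces}. Lecture Notes in Mathematics 2039. Springer, 2012.

\bibitem[Rosen et~al.(2023)]{rosen2023}
E.~Rosen, P.~Hoyos, X.~Cheng, J.~Kileel, and Y.~Shkolnisky. The $G$-invariant graph Laplacian. arXiv:2303.17001, 2023.

\bibitem[Vigder et~al.(2026)]{vigder2026}
Y.~Vigder, P.~Hoyos, D.~Thong, J.~And\'en, J.~Kileel, and A.~Moscovich. Group invariant spectral embedding. arXiv:2607.08987, 2026.

\bibitem[Wang(2022)]{wang2022}
S.~Wang. Augmentation invariant manifold learning. arXiv:2211.00460, 2022.

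\bibitem[Wang(2023)]{wang2023}
S.~Wang. On linear separation capacity of self-supervised representation learning. arXiv:2310.19041, 2023. Published in \emph{J. Mach. Learn. Res.}, 26(194):1--48, 2025.

\end{thebibliography}

\begin{appendices}
\section{Proof}

Throughout, $n$ is large. The constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $\alpha$ and on the fixed data listed after Assumption~\ref{ap:main}. Since $c\le\pi\le C$, the $L^2$ norms with and without the weight $\pi$ are comparable. Besides textbook facts, which are named where they are used, we quote two results. Neither concerns graphs.
\begin{enumerate}
\item[(a)] If $x,y\in\Mcal_k$ and $|x-y|\le R/2$, then $d_\Mcal(x,y)\le|x-y|+8|x-y|^3/R^2$ \citep[Proposition~2]{garcia2020}.
\item[(b)] Eigenfunctions of $\Delta$ are continuous. If $\pi$ is Lipschitz, they are $C^1$, and $(I+\Delta)^{-1}$ is bounded from $\Hcal$ to $H^2(\Ncal_s)$. These are the interior regularity theorems of \citet[Theorems~8.8 and~8.22, Section~8.11]{gilbarg2001}, applied in charts.
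\end{enumerate}
From (b), Theorem~\ref{thm:main} needs only the continuity, which gives meaning to the values $\theta(\phi_i)$.

\subsection{Proof for Theorems~\ref{thm:main} and~\ref{thm:resolvent}}

\paragraph{Step 1: Cells in the invariant factor}
For a constant $C_0$ chosen below, put
$$
\varepsilon=\left(\frac{C_0\log n}{nr^{d_s}}\right)^{1/(d_s+2)}\to0,\qquad\rho=\varepsilon r.
$$
Partition $\Ncal_s$ into the Voronoi cells of a maximal $\rho$-separated set. Each cell $Q$ has diameter at most $2\rho$ and contains a ball of radius $\rho/2$, so $p_Q:=\PP(\phi_1\in Q)\ge c\rho^{d_s}$. Choose $C_0$ so that $\varepsilon^2np_Q\ge3(\alpha+1)\log n$ for all $Q$. In particular $p_Q\ge1/n$, so there are at most $n$ cells. Let $n_Q$ count the $\phi_i$ in $Q$. Chernoff's bound gives
$$
\PP\big(|n_Q-np_Q|>\varepsilon np_Q\text{ for some }Q\big)\le\sum_Q2e^{-\varepsilon^2np_Q/3}\le2n^{-\alpha}.
$$
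We work on the complementary event, and the rest of the argument is deterministic.

Split each $Q$ into $n_Q$ measurable pieces of equal probability, and assign one piece $B_i$ to each $i$ with $\phi_i\in Q$. For $\phi\in B_i\subset Q$, set $\tau(\phi,\psi)=(\phi_i,\psi)$ and $q(\phi)=n_Q/(np_Q)$. Then
\begin{equation}\label{eq:cells}
|q-1|\le\varepsilon,\qquad d_\Mcal(x,\tau x)\le2\varepsilon r,\qquad\int_{\{\phi\in B_i\}}q\pi\,dx=\frac1n.
\end{equation}
The \emph{step function} of $U\in\RR^n$ is the function $u\in\Hcal$ equal to $U_i$ on $B_i$. By \eqref{eq:cells}, the map $JU=\sqrt q\,u$ is an isometry.

\paragraph{Step 2: Green's identity on the graph}
Write $b(U,U')=\langle U,AU'\rangle_n$ and
$$
G=(I+\Delta)^{-1},\qquad G_n=J(I+A)^{-1}J^*,\qquad\Fcal=\{Gh:h\in\Hcal,\ \|h\|\le1\}.
$$
The precise form of \eqref{eq:idea} is the following proposition, proved in the next subsection.

\begin{proposition}\label{prop:green}
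There is a deterministic $\eta\ge\varepsilon+r$, tending to zero, with the following property. For each $f\in\Fcal$ there is $F\in\RR^n$ such that
$$
\|JF-f\|\le C\eta\qquad\text{and}\qquad|b(U,F)-\langle JU,\Delta f\rangle|\le C\eta
$$
whenever $\|U\|_n\le1$ and $b(U,U)\le1$. If $\pi$ is Lipschitz, then $\eta\le C(\varepsilon+r)$.
\end{proposition}

\paragraph{Step 3: Convergence of the resolvent}
Take $h\in\Hcal$ with $\|h\|\le1$, and let $f=Gh$ and $U=(I+A)^{-1}J^*h$. These definitions say that
$$
\Delta f=h-f\qquad\text{and}\qquad b(U,U')=\langle h-JU,JU'\rangle\quad\text{for all }U'\in\RR^n.
$$
The choice $U'=U$ gives $\|U\|_n^2+b(U,U)\le\|U\|_n$, so Proposition~\ref{prop:green} applies to $U$. The choice $U'=F$ then gives
$$
\langle h,(G_n-G)h\rangle=\langle h,JU-f\rangle=\langle JU,\Delta f\rangle-b(U,F)+\langle h-JU,JF-f\rangle=O(\eta).
$$
Since $G_n-G$ is self-adjoint, \eqref{eq:resolvent} follows.

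\paragraph{Step 4: Convergence of all eigenvectors}
The $l$th largest eigenvalues of $G_n$ and $G$ are $\hat\mu_l=1/(1+\hat\lambda_l)$ and $\mu_l=1/(1+\lambda_l)$. Weyl's inequality gives $|\hat\mu_l-\mu_l|\le\|G_n-G\|_{\rm op}\le C\eta$, so $|\hat\lambda_l-\lambda_l|\le C_l\eta$ for large $n$. If $U$ is a normalized eigenvector for $\hat\lambda_l$, then $G_nJU=\hat\mu_lJU$, and hence $\|(G-\mu_l)JU\|\le C\eta$.

Let $\gamma_l>0$ be the distance from $\mu_l$ to the rest of the spectrum of $G$. Expanding in the eigenbasis of $G$ shows that the unit vector $JU$ lies within $C\eta/\gamma_l$ of $\ker(\Delta-\lambda_l)$. It therefore lies within twice that distance of a unit vector $\theta$ in this eigenspace. As $J\vec\theta=\sqrt q\,(\theta\circ\tau)$, we obtain
$$
\|U-\vec\theta\,\|_n\le\|JU-\theta\|+\|\theta-J\vec\theta\,\|\le\frac{2C\eta}{\gamma_l}+\varepsilon+\sup_{d_\Mcal(x,y)\le2\varepsilon r}|\theta(x)-\theta(y)|.
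$$
The eigenspace is finite dimensional and consists of continuous functions. So the last term tends to zero uniformly over its unit vectors, and it is at most $C_l\varepsilon r$ when $\pi$ is Lipschitz. Both theorems follow. \qed

\subsection{Proof for Proposition~\ref{prop:green}}

\paragraph{Step 1: Both Dirichlet forms as integrals over $\Mcal$}
For $f$ in the domain of $\Delta$ and any smooth $g$ on $\Mcal$,
\begin{equation}\label{eq:green}
\int_\Mcal\pi^2\,\nabla g\cdot\nabla f\,dx=\langle g,\Delta f\rangle .
\end{equation}
Indeed, this is the definition of $\Delta$ when $g$ does not depend on $\psi$, and averaging $g$ over $\psi$ changes neither side.

Next let $\kappa(x,y)=\bI(|\tau x-\tau y|\le r)$. Under the density $q\pi$, the event $\phi\in B_i$ has probability $1/n$, and given this event $\tau x$ has the law of $X_i'$. Therefore, if $U$ and $U'$ have step functions $u$ and $u'$,
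\begin{equation}\label{eq:lift}
b(U,U')=\frac{d+2}{V_d\,r^{d+2}}\iint\kappa(x,y)\big(u(y)-u(x)\big)\big(u'(y)-u'(x)\big)(q\pi)(x)(q\pi)(y)\,dx\,dy.
\end{equation}
Put $r_\pm=r\pm(4\varepsilon r+8r^3/R^2)$, so that $r/2\le r_-\le r_+\le2r$. By \eqref{eq:cells}, fact (a) and $\delta(\Mcal)>r$,
\begin{equation}\label{eq:kernel}
\bI\big(d_\Mcal(x,y)\le r_-\big)\le\kappa(x,y)\le\bI\big(d_\Mcal(x,y)\le r_+\big).
\end{equation}

\paragraph{Step 2: Polar coordinates}
Let $\SM$ be the bundle of unit tangent vectors $(x,\xi)$, with measure $dx\,d\xi/V_d$, where $d\xi$ is surface measure on the unit sphere. Write $[\cdot,\cdot]$ and $\|\cdot\|_*$ for the inner product and norm of $L^2(\SM)$. Functions on $\Mcal$ are also functions on $\SM$. Let $S_t$ be composition with the geodesic flow at time $t$. By Liouville's theorem the flow preserves the measure, so $(S_t)$ is a strongly continuous unitary group. Define
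$$
\partial_tg=\frac{S_tg-g}{t}\quad(t>0),\qquad\partial_0g(x,\xi)=\nabla g(x)\cdot\xi .
$$
For $g\in H^1(\Mcal)$, the fundamental theorem of calculus and the density of smooth functions give
\begin{equation}\label{eq:ftc}
\partial_tg=\frac1t\int_0^tS_{t'}\partial_0g\,dt',\qquad\text{and hence}\qquad\|\partial_tg\|_*\le C\|\nabla g\|.
\end{equation}
In \eqref{eq:lift} substitute $y=\exp_x(t\xi)$, for which $dy=(1+O(t^2))\,t^{d-1}dt\,d\xi$. The result is
\begin{equation}\label{eq:polar}
b(U,U')=\int_0^{r_+}[\partial_tu,\,a_t\,\partial_tu']\,\nu(dt),\qquad\nu(dt)=\frac{(d+2)\,t^{d+1}}{r^{d+2}}\,dt,
\end{equation}
where $a_t(x,\xi)=(1+O(t^2))\,\kappa(x,y)(q\pi)(x)(q\pi)(y)$. Note that $\nu([0,r])=1$. By \eqref{eq:cells} and \eqref{eq:kernel}, we have $0\le a_t\le C$, and $a_t=\pi\,S_t\pi+O(\varepsilon+r)$ uniformly for $t\le r_-$.

\paragraph{Step 3: Approximating $f$}
Every $f\in\Fcal$ has $\|f\|\le1$, $\|\Delta f\|\le1$ and $\|\nabla f\|\le C$. Let $\bar f$ equal, on each cell $Q$, the volume average of $f$ over $Q$. It is the step function of a vector, which we take as $F$. Jensen's inequality, followed by polar coordinates and \eqref{eq:ftc} on the manifold $\Ncal_s$, gives
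\begin{equation}\label{eq:fbar}
\|f-\bar f\|^2\le\frac C{\rho^{d_s}}\iint_{d_{\Ncal_s}(\phi,\phi')\le2\rho}\big(f(\phi)-f(\phi')\big)^2d\phi\,d\phi'\le\frac C{\rho^{d_s}}\int_0^{2\rho}t^{d_s+1}dt\le C(\varepsilon r)^2.
\end{equation}
Thus $\|JF-f\|=\|\sqrt q\,\bar f-f\|\le C\varepsilon$, which is the first claim.

The set $\Fcal$ is relatively compact in $H^1$. Indeed, it is bounded, and the part of $f$ orthogonal to the first $l$ eigenfunctions has squared $H^1$ norm at most $C/(1+\lambda_{l+1})$. So the set $\Kcal$ of all functions $\partial_0f$, $\pi\partial_0f$ and $\pi^2\partial_0f$ with $f\in\Fcal$ is relatively compact in $L^2(\SM)$. Strong continuity is uniform on such a set, and therefore
$$
\omega:=\sup_{\Psi\in\Kcal,\ |t|\le r}\|S_t\Psi-\Psi\|_*\to0.
$$
We take $\eta=\varepsilon+r+\omega$. If $\pi$ is Lipschitz, then $\Kcal$ is bounded in $H^1(\SM)$ by fact (b), and integrating along the flow gives $\omega\le Cr$.

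Put $\Phi=\pi^2\partial_0f$ and let $0<t\le r_-$. Then
\begin{equation}\label{eq:flux}
a_t\,\partial_t\bar f\ \approx\ a_t\,\partial_tf\ \approx\ \pi\,(S_t\pi)\,\partial_tf\ \approx\ \pi\,S_t(\pi\partial_0f)\ \approx\ \Phi,
\end{equation}
where the four errors in $\|\cdot\|_*$ are at most $C\varepsilon r/t$, $C(\varepsilon+r)$, $C\omega$ and $C\omega$. The first bound comes from \eqref{eq:fbar}, and the second from the expansion of $a_t$. The third holds because $\|\partial_tf-S_t\partial_0f\|_*\le\omega$ by \eqref{eq:ftc}, and the fourth because $\pi\partial_0f\in\Kcal$. The total error is at most $C\eta r/t$.

\paragraph{Step 4: Approximating $u$}
Any smoothing at scale $r$ will do. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $p(x,y)$ be $\chi(d_\Mcal(x,y)/r)$ divided by its integral in $y$, and put $\tilde u(x)=\int p(x,y)u(y)\,dy$. Balls of radius comparable to $r$ have volume comparable to $r^d$, so $p+r|\nabla_xp|\le Cr^{-d}$. Since $\int p\,dy=1$ and $\int\nabla_xp\,dy=0$, the Cauchy--Schwarz inequality gives
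$$
|\tilde u(x)-u(x)|^2+r^2|\nabla\tilde u(x)|^2\le\frac C{r^d}\int_{d_\Mcal(x,y)\le r/2}\big(u(y)-u(x)\big)^2dy .
$$
By \eqref{eq:lift} and \eqref{eq:kernel}, the right side has integral at most $Cr^2b(U,U)\le Cr^2$. Hence
\begin{equation}\label{eq:smooth}
\|u-\tilde u\|\le Cr,\qquad\|\nabla\tilde u\|\le C,\qquad\|\partial_tu\|_*\le Cr/t\quad(0<t\le2r).
\end{equation}
The last bound follows from the first two and \eqref{eq:ftc}, on writing $u=(u-\tilde u)+\tilde u$.

\paragraph{Step 5: Moving the difference quotient}
Let $0<t\le r_-$. The adjoint of $S_t$ is $S_{-t}$, so \eqref{eq:ftc}, \eqref{eq:smooth} and $\Phi\in\Kcal$ give
$$
[\partial_tu,\Phi]=\frac1t\,[u-\tilde u,\,S_{-t}\Phi-\Phi]+\frac1t\int_0^t[\partial_0\tilde u,\,S_{-t'}\Phi]\,dt'=[\partial_0\tilde u,\Phi]+O(\omega r/t).
$$
On the unit sphere $\int\xi\xi^Td\xi=V_dI$. Together with \eqref{eq:green} and \eqref{eq:smooth}, this gives
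$$
[\partial_0\tilde u,\Phi]=\int_\Mcal\pi^2\,\nabla\tilde u\cdot\nabla f\,dx=\langle\tilde u,\Delta f\rangle=\langle JU,\Delta f\rangle+O(\varepsilon+r).
$$
Combining the last two displays with \eqref{eq:flux} and $\|\partial_tu\|_*\le Cr/t$, we find
$$
[\partial_tu,\,a_t\,\partial_t\bar f]=\langle JU,\Delta f\rangle+O(\eta r^2/t^2),\qquad0<t\le r_-.
$$
For $r_-<t\le r_+$, the left side is $O(1)$ by \eqref{eq:ftc}, \eqref{eq:fbar} and \eqref{eq:smooth}. Now integrate in \eqref{eq:polar} with $U'=F$, using $|\langle JU,\Delta f\rangle|\le1$ and
$$
\nu([0,r_-])=1-O(\eta),\qquad\nu([r_-,r_+])=O(\eta),\qquad\int_0^r\frac{r^2}{t^2}\,\nu(dt)=\frac{d+2}d .
$$
We obtain $b(U,F)=\langle JU,\Delta f\rangle+O(\eta)$, which is the second claim. \qed

\end{appendices}
\end{document}
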